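\documentclass[12pt]{article}
\usepackage{amsfonts,latexsym,amsmath,amssymb}

\def\R{\mathbb{R}}
\def\d{\delta}
\def\a{\alpha}
\def\b{\beta}
\def\e{\varepsilon}
\def\p{\varphi}
\def\Z{\mathcal{Z}}
\def\Q{\mathcal{Q}}
\def\la{\langle}
\def\ra{\rangle}
\def\qed{\hfill$\Box$\par\medskip}
\newcommand{\st}[1]{\par\medskip\noindent{\bf #1}\ }

\title{Optimal control on collapsing Riemannian manifolds and the effective H-J-B equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Hamilton-Jacobi-Bellman equations, and more generally degenerate parabolic equations with a Lipschitz, rotation invariant Hamiltonian, on closed $n$-manifolds of sectional curvature at least $-1$. The manifolds converge to a compact space $X$, not a point, which may be singular and of lower dimension. Along one subsequence the solutions to all these equations converge. We prove that each limit is the unique viscosity solution to an effective equation on $X$. Its Hamiltonian is measurable in space and is, almost everywhere, the generator of the limit evolution. Unlike the limit Laplacian, it is not determined by the measured Gromov-Hausdorff limit.

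\medskip\noindent\textit{Keywords:} Stochastic control; Collapsing manifolds; Alexandrov space; Effective Hamiltonian; Viscosity solution.
\end{abstract}

\section{Introduction}

Peng [15] showed that the value function of a control problem whose cost is given by a backward SDE is a viscosity solution to a Hamilton-Jacobi-Bellman (H-J-B in short) equation. Zhu [19] carried this over to compact Riemannian manifolds, using the viscosity theory of Azagra, Ferrera and Sanz [3]; see also Gao and L\"u [12]. These works concern one fixed manifold. In [19] the singularities of the squared distance are avoided by an embedding and by working below the injectivity radius. Curvature enters the uniqueness proof only through a lower bound for the sectional curvature.

But a lower curvature bound allows the state space to degenerate. Some directions may shrink to nothing, and the limit is then a singular space of lower dimension. For the Laplacian the outcome is known. Fukaya [11], under two-sided sectional curvature bounds, and Cheeger and Colding [8], under a lower Ricci bound, proved spectral convergence to an operator determined by the limit space and the limit of the normalized volumes. Their methods are variational and do not apply when the noise is controlled. This raises the following question: when the state space collapses, do the value functions still converge to the solution of an H-J-B equation, and of which one?

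\vspace{3mm}

We need a control problem that makes sense on all $n$-manifolds at once, so we let the controller choose a frame. Let $W$ be a Brownian motion in $\R^l$, let $U$ be a compact set in a Euclidean space, and let $b:U\to\R^n$, $\sigma:U\to\R^{n\times l}$ and $f$ be Lipschitz. Let $L_1,\dots,L_n$ be the standard horizontal vector fields on the orthonormal frame bundle of a closed manifold $M$. For an adapted control $(v_s,R_s)\in U\times O(n)$, consider on $[t,T]$
$$
\left\{\begin{array}{l}
de_s=\sum_a L_a(e_s)\circ dN^a_s,\qquad dN_s=R_s\big(b(v_s)ds+\sigma(v_s)dW_s\big),\\[1mm]
-dY_s=f(s,x_s,Y_s,Z_s,v_s)ds-Z_sdW_s,\qquad Y_T=\Phi(x_T),
\end{array}\right.
$$
where $x_s$ is the base point of the frame $e_s$ and $x_t=x$. Dynamic programming, as in [15] and [19], associates with the value function $u(t,x)=\mbox{essinf}\,Y_t$ the equation
$$
\partial_tu+H(t,x,u,\nabla u,\nabla^2u)=0,\qquad u(T,\cdot)=\Phi, \eqno(1.1)
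$$
where the derivatives are read in any orthonormal frame and $H(t,x,m,p,P)$ is
$$
\min_{v,R}\Big\{\la p,Rb(v)\ra+\tfrac12\mbox{tr}\big(\sigma(v)^*R^*PR\sigma(v)\big)+f(t,x,m,p^*R\sigma(v),v)\Big\}. \eqno(1.2)
$$
From now on we work only with equation (1.1).

Let $M_i$ be closed connected Riemannian $n$-manifolds with sectional curvature $\geq-1$, converging in the Gromov-Hausdorff sense to a compact space $X$. By Gromov's theorem, a diameter bound ensures this for a subsequence. Then $X$ is an Alexandrov space of some dimension $k\leq n$, possibly with boundary. We assume $k\geq1$; the case we have in mind is $k<n$. We embed all these spaces isometrically in a compact metric space $(\Z,d)$ in which $M_i\to X$. For functions, $g_i\to g$ means that $g_i(x_i)\to g(x)$ whenever $M_i\ni x_i\to x$.

We take $\Phi\in C(\Z)$ and any $H:[0,T]\times\Z\times\R\times\R^n\times\mbox{Sym}_n\to\R$ which satisfies:

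\medskip
(A1) $H$ is nondecreasing in $P$ and, for some $K\geq1$, is $K$-Lipschitz in each variable, with the operator norm on $\mbox{Sym}_n$;

(A2) $H(t,x,m,Rp,RPR^*)=H(t,x,m,p,P)$ for all $R\in O(n)$.
\medskip

\noindent This covers (1.2) and the corresponding games. Neither convexity nor uniform ellipticity is required.

We prove that, along one subsequence independent of $H$ and $\Phi$, the solutions to (1.1) on $M_i$ converge to the unique viscosity solution to
$$
\partial_tu+\bar H(t,x,u,\nabla u,\nabla^2u)=0\ \mbox{ on }(0,T)\times X,\qquad u(T,\cdot)=\Phi \eqno(1.3)
$$
(Theorems 4.2 and 4.3). The effective Hamiltonian $\bar H$ does not depend on $\Phi$, is measurable in $x$, and is concave in $(p,P)$ when $H$ is. It is canonical, because it is the generator of the limit evolution at almost every point (Theorem 3.2). As a consequence we decide which semiconcave functions on $X$ lift to $M_i$ with a given limiting concavity constant (Corollary 4.4). Section 5 shows that $\bar H$ is not determined by the limit measure, may be discontinuous, and in general does not come from inserting a limit Hessian into $H$.

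We define $\bar H$ through approximate correctors, following the perturbed test functions of Evans [10]. The alternative between subsolutions and supersolutions near a quadratic polynomial is familiar from Caffarelli, Souganidis and Wang [7]. For monotone semigroups on $\R^n$, generators were constructed in [1] and [4] under regularity hypotheses. Here there is no periodicity, stationarity or translation group. Their role is taken by Lemma 3.7, which moves one subsolution along geodesics and spreads its information over a set of positive density.

\section{Limits of subsolutions and supersolutions}

We write $d_q=d(q,\cdot)$, $h_q=\frac12d_q^2$ and $\lambda_+(P)=\max\{\lambda_{\max}(P),0\}$. A pair $(p,P)$ is a superjet of $g$ at $x\in M_i$ if
$$g(\exp_xv)\leq g(x)+\la p,v\ra+\tfrac12\la Pv,v\ra+o(|v|^2).$$
On $M_i$ we use the usual viscosity solutions [3], [9]: a subsolution satisfies $\partial_t\phi+H\geq0$ at local maxima of $u-\phi$. Replacing $u$ by $-u$ and $H$ by $-H(t,x,-m,-p,-P)$ preserves (A1) and (A2). So every statement about subsolutions has a dual for supersolutions, which we use freely.

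\st{Lemma 2.1.} Let $\gamma:[0,1]\to M_i$ be a minimizing geodesic of length $\ell$ from $x$ to $y$. Identify the tangent spaces along $\gamma$ with $\R^n$ by a parallel orthonormal frame. Then
$$
d^2(\exp_xv,\exp_yw)\leq|\dot\gamma+w-v|^2+\tfrac{\ell^2}{2}(|v|^2+|w|^2)+o(|v|^2+|w|^2). \eqno(2.1)
$$

\st{Proof:} Put $J(s)=(1-s)v+sw$. The left side is at most $\int_0^1|\dot c|^2ds$ for $c(s)=\exp_{\gamma(s)}J(s)$. In the second variation formula for this integral, the curvature term is at most $\ell^2\int_0^1|J|^2ds\leq\frac{\ell^2}2(|v|^2+|w|^2)$. \qed

This holds on the cut locus too. Suppose that $u(x)-v(y)-\frac\a2d^2(x,y)$ has a local maximum at $(x,y)$, with $u$ and $-v$ upper semicontinuous. By (2.1), the theorem on sums [9, Theorem 3.2] applies in normal coordinates. It gives a limiting superjet $(p,P)$ of $u$ and a limiting subjet $(p,P')$ of $v$ with
$$
P\leq P'+\a\ell^2I,\qquad |p|=\a\ell,\qquad \|P\|,\|P'\|\leq\a(3+\ell^2). \eqno(2.2)
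$$
The parabolic version [9, Theorem 8.3] applies in the same way.

\st{Lemma 2.2.} Equation (1.1) has a unique continuous solution $u_i$ on $[0,T]\times M_i$. There is a subsequence along which $u_i$ converges to a continuous function on $[0,T]\times X$, for every $\Phi$ and every $H$ satisfying (A1) and (A2).

\st{Proof:} Let $u$ be a bounded subsolution for $H$ and $v$ a bounded supersolution for $\tilde H$ on $M_i$, with the same $K$. We claim that, for $0<\e\leq1$ and a constant $C$ depending only on $K$, $T$ and $\Z$,
$$
u(t,x)-v(t,y)\leq C\big(d^2(x,y)/\e+\e+a_\e+b_\e\big). \eqno(2.3)
$$
Here $a_\e=\max_{x,y}\,(u(T,x)-v(T,y)-d^2(x,y)/2\e)_+$, and $b_\e$ is the supremum of $|H-\tilde H|$ over $|m|\leq\|u\|_\infty$ and $|p|,\|P\|\leq C/\e$.

Put $\a(t)=e^{4K(T-t)}/\e$ and fix $\b>0$. Let $B$ be the least number such that, for $0<t\leq T$ and all $x,y$,
$$u(t,x)-v(t,y)\leq\tfrac{\a(t)}2d^2(x,y)+Be^{2K(T-t)}+\b/t.$$
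If $B>a_\e$, equality holds at some $t\in(0,T)$. There (2.2) and the two viscosity inequalities give
$$
2K\a\ell^2+2KBe^{2K(T-t)}+\frac\b{t^2}\leq b_\e+K\Big(\ell+\frac32\a\ell^2+Be^{2K(T-t)}+\frac\b t\Big).
$$
Since $2\ell\leq\e+\a\ell^2$, we get $B\leq b_\e+\e+K\b$. Letting $\b\to0$ proves (2.3), and in particular the comparison principle.

By (2.1), $h_q$ has bounded superjets everywhere. So for $A\geq0$ the function $a+Ah_q(x)+A'(e^{K(t_0-t)}-1)$ is a supersolution for $t\leq t_0$, provided $A'$ is large in terms of $a$, $A$, $K$, $\Z$ and $\sup|H(\cdot,\cdot,0,0,0)|$. These barriers and their duals give existence by Perron's method, and a bound independent of $i$. Then (2.3) gives equicontinuity in $x$, and the barriers give equicontinuity in $t$.

For each integer $K$ the pairs $(H,\Phi)$ form a separable space under locally uniform convergence. By (2.3), $u_i$ depends continuously on $(H,\Phi)$, uniformly in $i$. The Arzel\`a-Ascoli theorem and a diagonal argument finish the proof. \qed

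We keep this subsequence from now on, and call $u=\lim u_i$ the {\it limit solution}. The letter $F$ will denote a Hamiltonian satisfying (A1) and (A2) which depends only on $(p,P)$.

\st{Definition 2.3.} Let $w$ and $g$ be continuous near $z\in X$.

(i) $w$ is a {\it limit subsolution of level $c$ near $z$} if, in some neighborhood of $z$ in $\Z$, it is the limit of continuous viscosity subsolutions $w_i$ of $F(\nabla w_i,\nabla^2w_i)\geq c$ on $M_i$, given for all large $i$. Limit supersolutions are defined dually, with $F\leq c$.

(ii) $g$ has {\it cost $\kappa$ near $z$} if, in such a neighborhood, it is the limit of continuous functions $g_i$ which have at every point a superjet $(a,A)$ with $|a|+\lambda_+(A)\leq\kappa$.

\medskip
Choose $q_i\in M_i$ tending to $q\in X$ and put $\ell=d(q,z)$. By (2.1), any number greater than $1+\ell+\ell^2/2$ is a cost for $h_q$ near $z$; in particular $2$ is one if $\ell\leq\frac12$. If $\ell>0$, then $d_q$ has cost $1+\ell+1/\ell$. By the chain rule, if $q_j\neq z$ and $\Psi$ is smooth and nondecreasing in each variable, then $\Psi(d_{q_1},\dots,d_{q_N})$ has cost $C\|\Psi\|_{C^2}$.

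\st{Lemma 2.4.} In (a)--(d), let $w$ be a limit subsolution of level $c$ near $z$.

(a) If $g$ has cost $\kappa$ near $z$, then $w-g$ has level $c-K\kappa$ near $z$.

(b) Suppose $w(x)-d^2(x,y)/2\e-\p(y)$ has a local maximum at $(z,y_0)$. For every $c'<c-Kd^2(z,y_0)/\e$ there is a limit subsolution $w'$ of level $c'$ near $y_0$ such that $w'-\p$ has a local maximum at $y_0$.

(c) If $v$ is a limit supersolution of level $c'$ near $z$ and $w-v\leq(w-v)(z)+o(d_z^2)$, then $c\leq c'$.

(d) If $F$ is concave and $w'$ is a limit subsolution of level $c'$ near $z$, then $\frac12(w+w')$ has level $\frac12(c+c')$.

(e) Let $u$ be the limit solution, $J\subset[0,T]$ a compact interval, $\psi\in C^1(J)$ and $w=\max_{t\in J}(u(t,\cdot)-\psi(t))$. Suppose that each $t$ attaining $w(z)$ is interior to $J$ and satisfies $-\psi'(t)\geq c$ and $H(t,z,u(t,z),\cdot,\cdot)\leq F+\d$. Then $w$ is a limit subsolution near $z$ of every level less than $c-\d$.

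\st{Proof:} (a) A superjet of $w_i-g_i$ plus a superjet of $g_i$ is a superjet of $w_i$.

(b) This is the usual property of sup-convolutions; compare [13]. By (a) we may subtract a small multiple of $h_z$ from $w$, so that for $y=y_0$ the maximum in $x$ is strict. Set $w'_i(y)=\max_x\{w_i(x)-d^2(x,y)/2\e\}$, with $x\in M_i$ in a small closed ball about $z$, and define $w'$ likewise. For $y$ near $y_0$ and $i$ large the maximum points $x$ are near $z$, and $w_i'\to w'$. If $(p,P)$ is a superjet of $w'_i$ at $y$, then (2.1), with equal displacements at both ends, shows that $(p,P+\e^{-1}d^2(x,y)I)$ is a superjet of $w_i$ at $x$.

(c) For $\d>0$, the function $w-\d h_z-v$ has a strict local maximum at $z$. So for large $i$ its approximation on $M_i$ attains its maximum over a small ball only in the interior. Fix such an $i$, double the variables and let $\a\to\infty$. Then $\a\ell^2\to0$, and (2.2) gives $c-2K\d\leq c'$.

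(d) Let $w_i+w_i'-2\phi$ have a strict local maximum, with $\phi$ smooth. Apply (2.2) to $w_i-\phi$ and $\phi-w_i'$, average the two viscosity inequalities using concavity, and let $\a\to\infty$.

(e) Put $w_i=\max_J(u_i-\psi)$. Near $z$, for large $i$, the maximizing times are close to those for $w(z)$. At such a time every superjet $(p,P)$ of $w_i$ satisfies $\psi'(t)+H(t,x,u_i,p,P)\geq0$. \qed

\section{The effective Hamiltonian}

We write $|E|$ for the $k$-dimensional Hausdorff measure of $E\subset X$, and $T_x$ for the tangent cone. The vector $\log_xy\in T_x$ has length $d(x,y)$ and is tangent to a shortest path from $x$ to $y$; statements about it hold for every choice of the path. A locally Lipschitz function $g$ is {\it $\lambda$-concave} if $g\circ\gamma(s)-\lambda s^2/2$ is concave along all unit speed shortest paths. If $\partial X\neq\emptyset$, we require this on the double of $X$, as in [17]. A function is {\it semiconcave} if it is locally $\lambda$-concave for some $\lambda$. We recall four facts.

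\medskip
(F1) ([5]) Almost every point is regular, that is, $T_x=\R^k$. Regular points lie outside the closed set $\partial X$. Directions of shortest paths are dense among the unit vectors of $T_x$. We have $C^{-1}r^k\leq|B(x,r)|\leq Cr^k$ for $r\leq1$, so measurable functions are approximately continuous almost everywhere.

(F2) ([5], [17]) Along unit speed shortest paths, $(\cosh d_q)''\leq\cosh d_q$. The function $d_q$ is semiconcave away from $q$, and $h_q$ is $(1+\rho^2)$-concave on $B(q,\rho)$. Its differential is $d_xh_q(v)=-\max\la\log_xq,v\ra$, the maximum being over shortest paths. For $q,q'\in\bar B(x,\rho)$ we have $d(q,q')\leq\frac{\sinh\rho}\rho|\log_xq-\log_xq'|$, with the distance of $T_x$ on the right. Smooth nondecreasing functions of semiconcave functions are semiconcave.

(F3) ([17], Sections 1.3 and 5.1, Appendix A) Every unit vector $v\in T_x$ is the initial vector of a quasigeodesic, which is a unit speed curve, defined for all times, along which all $\lambda$-concave functions are $\lambda$-concave. There is also a unit vector $v^*$ with $d_xg(v)+d_xg(v^*)\leq0$ for all semiconcave $g$. In particular $d_xg=0$ at a local minimum of $g$.

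(F4) (Perelman [16]; see [2, Section 7.2]) A semiconcave function $g$ is twice differentiable at almost every $x$, with measurable derivatives:
$$
g(y)=g(x)+\la\nabla g(x),\log_xy\ra+\tfrac12\la\nabla^2g(x)\log_xy,\log_xy\ra+o(d^2(x,y)).
$$
Superjets and subjets at regular points are defined by the corresponding inequalities.

\st{Lemma 3.1.} Let a regular point $z$ be joined to $q,q'\neq z$ by unique shortest paths. Let $(z_j,q_j,q_j')\to(z,q,q')$, where the $j$-th triple lies in $X$, or in $M_{i_j}$ with $i_j\to\infty$. Then $\angle q_jz_jq_j'\to\angle qzq'$ for any choice of shortest paths.

\st{Proof:} The paths converge, so monotonicity of comparison angles gives $\liminf\angle q_jz_jq_j'\geq\angle qzq'$. Choose $q''$, joined to $z$ by a unique shortest path, in a direction almost opposite to that of $q$, and choose $q_j''\to q''$. The three angles at $z_j$ add up to at most $2\pi$. The lower bounds for the two angles involving $q_j''$ give the upper bound for the third. \qed

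Fix a countable dense set $\Q\subset X$. Let $X_0$ be the set of regular points outside $\Q$ at which all $d_q$, $q\in\Q$, are twice differentiable. It has full measure. At $z\in X_0$ the shortest path to $q\in\Q$ is unique, with direction $-\nabla d_q(z)$. By Lemma 3.1 these directions are dense, and the products $\la\nabla d_q,\nabla d_{q'}\ra$ are continuous on $X_0$.

Cover $X_0$ by countably many balls with null boundaries, on each of which $k$ of these gradients are independent. Remove the boundaries from $X_0$, and at each point use the Gram-Schmidt frame of the first ball containing it. This identifies $T_z$ with $\R^k$ so that each $\nabla d_q$ is continuous on $X_0$. Set
$$
\Lambda(z)=2\inf_{\Q'}\max_{q\in\Q'}\big(1+d_q(z)+d_q(z)^{-1}+\|\nabla^2d_q(z)\|\big),
$$
where $\Q'$ runs over the finite subsets of $\Q$ for which the convex hull of the $\nabla d_q(z)$ contains the ball $B(0,\frac12)$. The function $\Lambda$ is finite and measurable, and does not depend on $H$ or on the manifolds $M_i$.

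For $z\in X_0$, $p\in\R^k$ and $P\in\mbox{Sym}_k$, let $F^-(z,p,P)$ be the supremum of the levels of limit subsolutions near $z$ which have the superjet $(p,P)$ at $z$. Let $F^+(z,p,P)$ be the infimum of the levels of limit supersolutions which have the subjet $(p,P)$. We define
$$
\bar H(t,z,m,p,P)=F^-(z,p,P),\qquad\mbox{where } F=H(t,z,m,\cdot,\cdot). \eqno(3.1)
$$

\st{Theorem 3.2.} Under (A1) and (A2), $\bar H$ is measurable in $z$. For all $z$ in a set of full measure, independent of $\Phi$, the following hold.

(i) $F^-(z,\cdot,\cdot)=F^+(z,\cdot,\cdot)$ for every $F$ of the form $H(t,x,m,\cdot,\cdot)$.

(ii) $\bar H$ is nondecreasing in $P$, $K$-Lipschitz in $t$, $m$ and $P$, and $K\Lambda(z)$-Lipschitz in $p$. Moreover $\bar H(t,z,m,0,P)=H(t,z,m,0,P\oplus0)$.

(iii) If $H$ is concave in $(p,P)$, so is $\bar H$.

(iv) If $\Phi|_X$ is twice differentiable at $z$, the limit solution satisfies
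$$
\lim_{\tau\downarrow0}\frac{u(T-\tau,z)-\Phi(z)}\tau=\bar H\big(T,z,\Phi(z),\nabla\Phi(z),\nabla^2\Phi(z)\big). \eqno(3.2)
$$

The proof needs five lemmas. The first is a quantitative form of Jensen's lemma. The use of squared distances in it goes back to Cabr\'e [6]; for related perturbation arguments on Alexandrov spaces, due to Petrunin, see [18].

\st{Lemma 3.3.} Let $G$ be $L$-concave on $B(x_0,4\rho)$, with $L\geq0$ and $\rho\leq\frac18$. Let $\d>0$ and let $A\subset B(x_0,\rho)$ be compact. Suppose that, for each $q\in A$, the minimum of $G+\d h_q$ over $B(x_0,4\rho)$ is attained in $\bar B(x_0,\rho)$. Then the set $E\subset\bar B(x_0,\rho)$ of these minimum points is compact, and $|E|\geq(4+2L/\d)^{-k}|A|$.

\st{Proof:} Put $g=G/\d$ and $L'=L/\d+2$. Let $x,x'\in E$ correspond to $q,q'$, and put $\ell=d(x,x')$. It suffices to prove $d(q,q')\leq2L'\ell$, since $A$ is then the image of $E$ under a $2L'$-Lipschitz map.

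The function $g'=g+h_{q'}$ is $L'$-concave and $d_{x'}g'=0$, so $g'(x)\leq g'(x')+L'\ell^2/2$. Following a quasigeodesic from $x$ in a unit direction $v$ for time $\ell$, we get $g'(x')\leq g'(x)+\ell\,d_xg'(v)+L'\ell^2/2$. Hence $d_xg'(v)\geq-L'\ell$, which is also true if $\ell=0$. Since $d_x(g+h_q)=0$,
$$
d_xh_{q'}(v)-d_xh_q(v)\geq-L'\ell\quad\mbox{for all unit }v\in T_x. \eqno(3.3)
$$
If $q=x$, this gives $d(q,q')\leq L'\ell$. Otherwise let $v_0$ be a direction to $q$. The inequalities of (F3) for $g$ and $h_q$ add up to an equality, so $d_xh_q(v_0^*)=d(x,q)$. Thus $v_0^*$ makes the angle $\pi$ with every direction to $q$. By the splitting theorem, $T_x$ is the product of $\R v_0$ and a cone, and the direction to $q$ is unique. Write $\log_xq=(a,0)$ and $\log_xq'=(a',\omega)$. Taking $v$ proportional to $(a'-a,\omega)$ in (3.3) gives $|\log_xq-\log_xq'|\leq L'\ell$. Now use (F2). \qed

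Applying the lemma to $G+\d h_{x_0}$ on small balls gives the following.

\medskip
(J) If a semiconcave function $G$ has a local minimum at $x_0$ and $\d>0$, there are $q$ and $y$ arbitrarily close to $x_0$, with $y$ outside any prescribed null set, such that $G+\d(h_{x_0}+h_q)$ has a local minimum at $y$.

\st{Lemma 3.4.} Let $g$ be a difference of semiconcave functions on an open set disjoint from $\partial X$. If $|\nabla g|\leq a$ almost everywhere, then $g$ is $a$-Lipschitz along shortest paths in this set. If $g$ is semiconcave and $\nabla^2g\leq\lambda I$ almost everywhere, then $g$ is $\lambda$-concave.

\st{Proof:} Fix $x$. Almost every $y$ is joined to $x$ by a unique shortest path $\gamma_y:[0,1]\to X$. For fixed $s\in(0,1)$, the map $\gamma_y(s)\mapsto y$ is Lipschitz by triangle comparison. So by Fubini's theorem almost every $\gamma_y$ spends zero time in a given null set, and both claims hold along such paths. A proper initial segment of any shortest path from $x$ is the only shortest path between its ends, so it is a limit of such paths. \qed

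The next lemma gives Perelman's normal coordinates [16] in the form that we need.

\st{Lemma 3.5.} Let $z\in X_0$. There are $q_1,\dots,q_N\in\Q$ and polynomials $\Xi:\R^N\to\R^k$, $\Theta:\R^N\to\R$ with the following properties. Put $f_j=d_{q_j}-d_{q_j}(z)$, $\xi=\Xi(f_1,\dots,f_N)$ and $\theta=\Theta(f_1,\dots,f_N)$. Then

(i) $\xi=\log_z+o(d_z^2)$, $\theta=o(d_z^2)$, and $\partial_j\Theta(0)>0$ for all $j$;

(ii) $d\xi\,d\xi^*=I+o(d_z)$ on $X_0$;

(iii) $d(x,y)=|\xi(x)-\xi(y)|+o(r^2)$, uniformly for $x,y\in B(z,r)$.

\st{Proof:} Write $e_j=\nabla f_j(z)$ and $A_j=\nabla^2f_j(z)$. Choose the $e_j$ so dense that their convex hull contains $B(0,\frac12)$ and $\max_j|\la Ae_j,e_j\ra|\geq\frac12\|A\|$ for all symmetric $A$. A linear combination of the $f_j$ gives $\xi^0=\log_z+S(\log_z)+o(d_z^2)$ with $S$ quadratic. Set $\xi=\xi^0-S(\xi^0)$. Take $c_j>0$ with $\sum c_je_j=0$ and set $\theta=\sum c_j(f_j-\frac12\la A_j\xi,\xi\ra)$. This proves (i).

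We claim that if a polynomial $g$ in the $f_j$ is $o(d_z^2)$, then $\nabla g=o(d_z)$ on $X_0$. Both $\theta$ and $g+C\theta$ are semiconcave near $z$ for large $C$, so we may assume $g$ semiconcave. Let $r=d(x,z)$. Moving from $x$ a distance $\d r$ towards $q_j$ gives $\la\nabla g,\nabla f_j\ra(x)\leq C\d r+o(r)/\d$ for each $\d\in(0,1)$. As $\nabla f_j(x)\to e_j$, the claim follows. In particular,
$$\nabla f_j=d\xi^*(e_j+A_j\xi)+o(d_z).$$
By (F2) the form $\coth d_{q_j}(z)(I-e_j\otimes e_j)-A_j$ is nonnegative. It vanishes on $e_j$, because $f_j$ is affine along the path to $q_j$. So $A_je_j=0$, and $|e_j+A_j\xi|^2=1+O(d_z^2)$. Since $|\nabla f_j|=1$, the matrix $D=d\xi\,d\xi^*-I$ satisfies $|\la De_j,e_j\ra|\leq Cd_z\|D\|+o(d_z)$ for all $j$. This gives (ii).

In (iii), the upper bound for $d(x,y)$ follows from (i) and (F2). The lower bound follows from (ii) and Lemma 3.4. \qed

\st{Lemma 3.6.} At every $z\in X_0$ we have $F^-\leq F^+$, $F^\pm(z,0,P)=F(0,P\oplus0)$ and
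$$
F^\pm(z,p,P)\leq F^\pm(z,p',P')+K\Lambda(z)|p-p'|+K\lambda_+(P-P'). \eqno(3.4)
$$
Also $|F^\pm-\tilde F^\pm|\leq\sup|F-\tilde F|$ for any two Hamiltonians $F,\tilde F$.

\st{Proof:} The first claim is Lemma 2.4(c), and the last follows from the definition. By duality it is enough to prove (3.4) for $F^-$. For a set $\Q'$ as in the definition of $\Lambda$, write $p-p'=\sum c_q\nabla d_q(z)$ with $c_q\geq0$ and $\sum c_q\leq2|p-p'|$. Put
$$g=\sum c_qd_q+\Big(\lambda_+(P-P')+\sum c_q\|\nabla^2d_q(z)\|\Big)h_z.$$
If $w$ has the superjet $(p,P)$ at $z$, then $w-g$ has the superjet $(p',P')$. So Lemma 2.4(a) gives (3.4).

Next let $g=\d\theta-\frac12\la P\xi,\xi\ra=\Psi(f_1,\dots,f_N)$. Near $0$ the derivatives $\partial_j\Psi$ are positive and $O(\d)$. Define $g_i$ on $M_i$ by the same formula, using points that tend to the $q_j$. At $x\in M_i$ near $z$, the lifted $f_j$ has a superjet $(e_j(x),CI)$, where $-e_j(x)$ is the direction of a shortest path. So $g_i$ has a superjet $(a,A)$ with
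$$|a|\leq C\d,\qquad A\leq\sum\partial_{jl}\Psi\;e_j(x)\otimes e_l(x)+C\d I.$$
By Lemma 3.1, the $k$ vectors $\sum_j\partial_j\Xi^\nu(0)e_j(x)$, $1\leq\nu\leq k$, become orthonormal as $x\to z$ and $i\to\infty$. Hence $A\leq-(P\oplus0)+C\d I$ in a suitable frame, for $x$ near $z$ and $i$ large. It follows that $-g$ is a limit subsolution of level $F(0,P\oplus0)-C\d$, and its jet at $z$ is $(0,P)$. Thus $F^-(z,0,P)\geq F(0,P\oplus0)$. Dually $F^+(z,0,P)\leq F(0,P\oplus0)$. \qed

We come to the main step. A sup-convolution with parameter $\e$ moves a subsolution with gradient near $p$ by about $-\e p$, but is semiconvex only with constant $1/\e$. Small tilts let us vary the displacement at small cost. The envelope of all the tilted copies turns out to be semiconvex on $X$ with a constant independent of the scale, so Lemma 3.3 produces a set of positive density.

\st{Lemma 3.7.} Let $z\in X_0$ be a point of approximate continuity of $\Lambda$ and of all $\nabla^2d_q$, $q\in\Q$. Let $u$ be the limit solution, let $(p,P)$ be a superjet of $\Phi|_X$ at $z$, and put $F=H(T,z,\Phi(z),\cdot,\cdot)$. If
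$$c<\limsup_{\tau\downarrow0}\frac{u(T-\tau,z)-\Phi(z)}\tau,$$
then $F^-(\cdot,p,P)\geq c$ on a measurable set of positive upper density at $z$.

\st{Proof:} Take $\xi,\theta$ from Lemma 3.5. There are $a_0,\kappa>0$ and a neighborhood of $z$ in which, for $|a|\leq a_0$, the function $\theta+\la a,\xi\ra$ has cost $\kappa$ and has positive derivatives with respect to the $f_j$. Put
$$\tilde u(s,x)=u(T-s,x)-\Phi(z),\qquad\Pi=\la p,\xi\ra+\tfrac12\la P\xi,\xi\ra,\qquad B=(|p|+1)/a_0.$$
Choose $c_1>c$ and $\eta>0$ so that $K\eta(2\kappa+3)<c_1-c$ and $\tilde u(r^2,z)\geq(c_1+\eta)r^2$ along a sequence $r\to0$. All limits below are along this sequence, and all constants are independent of $r$.

\medskip\noindent{\it Step 1. An upper bound.} There is $C_0\geq0$ such that, for each fixed $R$,
$$
\tilde u(s,x)\leq\Pi(x)+C_0s+o(r^2)\quad\mbox{on }[0,2r^2]\times\bar B(z,Rr). \eqno(3.5)
$$
Indeed, for $0<\d\leq1$ the function $g=\Pi+B\theta+\d h_z$ has a cost independent of $\d$. On a small ball about $z$ we have $\tilde u(0,\cdot)\leq g-\frac\d2h_z$. So $\tilde u<g$ on the boundary of this ball up to some time $s_0>0$. Suppose $\tilde u-g-C_0s-\d'/(s_0-s)$ had a positive maximum on this cylinder, for some $\d'>0$. Its approximation on $M_i$ would then have an interior maximum, where the equation bounds $C_0$ in terms of $H$, $\sup_i\|u_i\|_\infty$ and the cost of $g$. For a larger $C_0$ we conclude that $\tilde u\leq g+C_0s$ on the cylinder. Since $\d$ is arbitrary, (3.5) follows.

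\medskip\noindent{\it Step 2. A subsolution at scale $r$.} Put $A=2(C_0+|c_1|)+1$ and
$$w(x)=\max_{0\leq s\leq2r^2}\big\{\tilde u(s,x)-c_1s-Ar^{-2}(s-r^2)_+^2\big\}.$$
Then $w(z)\geq\eta r^2$, and $w\leq\Pi+Ar^2$ on $\bar B(z,Rr)$ for small $r$. By (3.5) the values at $s=0$ and $s=2r^2$ are at most $\Pi+o(r^2)$. So by Lemma 2.4(e), $w$ is a limit subsolution of level $c_1-o(1)$ near every point of this ball at which $w-\Pi>\eta r^2/4$.

\medskip\noindent{\it Step 3. Moving it.} Choose $L$ so large that the quadratic form
$$Q(\a,\b)=\tfrac L2|\a-\b|^2+\tfrac12\la(P+\eta I)\b,\b\ra-\tfrac12\la P\a,\a\ra$$
is positive definite. Fix $R\geq2$ such that $Q\leq A$ implies $|\a|,|\b|\leq R-1$. Put $\e=6Rr/(\eta a_0)$. By (F1) there is $y_*\in X$, at distance $O(r)$ from $z$, with $\xi(y_*)=-\e p+o(r)$. For $x\in\bar B(z,Rr)$ and $y\in\bar B(y_*,4Rr)$ write
$$\a=\xi(x)/r,\qquad\b=(\xi(y)+\e p)/r,\qquad\zeta=\xi(x)-\xi(y)-\e p=r(\a-\b).$$
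Then $|\a|=d(x,z)/r+o(1)$ and $|\b|=d(y,y_*)/r+o(1)$, so $|\zeta|/\e\leq\eta a_0$. Define
\begin{align*}
\p&=\la p,\xi+\e p\ra+\tfrac12\la(P+\eta I)(\xi+\e p),\xi+\e p\ra+B\theta,\\
\Gamma(x,y)&=w(x)-\eta\theta(x)-\frac{d^2(x,y)-\e^2|p|^2}{2\e}+\frac{1-\e L}{2\e}|\zeta|^2-\eta\theta(y)-\p(y).
\end{align*}
Lemma 3.5(iii) gives $d^2(x,y)=|\zeta+\e p|^2+o(r^3)$. Therefore, uniformly in $x$ and $y$,
$$
\Gamma(x,y)=(w-\Pi)(x)-r^2Q(\a,\b)+o(r^2). \eqno(3.6)
$$

\noindent{\it Step 4. Uniform semiconcavity.} For fixed $x$ we have
$$-\Gamma(x,\cdot)=h_x/\e+V(\xi)+(B+\eta)\theta.$$
Here $V$ is a quadratic polynomial with Hessian $-I/\e+O(1)$, whose gradient at the points concerned has norm at most $|p|+\eta a_0+O(r)\leq(B+\eta)a_0$. Thus the derivatives of $V(\xi)+(B+\eta)\theta$ with respect to the $f_j$ are positive and bounded. So $-\Gamma(x,\cdot)$ is semiconcave. Since the $\nabla^2f_j$ are bounded above, its Hessian is almost everywhere at most
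$$\frac{1+O(r^2)}\e I-\frac1\e d\xi^*d\xi+O(1)I\leq C_1I,$$
by Lemma 3.5(ii). By Lemma 3.4, $G=-\max_x\Gamma(x,\cdot)$ is $C_1$-concave on $B(y_*,4Rr)$.

\medskip\noindent{\it Step 5. The contact set.} For $q\in\bar B(y_*,r)$, let $(x_0,y_0)$ maximize $\Gamma(x,y)-\eta h_q(y)$. Comparison with $(z,y_*)$ gives $\Gamma(x_0,y_0)\geq(\eta/2-o(1))r^2$. By (3.6), for small $r$,
$$d(x_0,z)<Rr,\qquad d(y_0,y_*)<Rr,\qquad(w-\Pi)(x_0)>\eta r^2/4.$$
By Lemma 3.3, the points $y_0$ form a compact set $E_r\subset B(z,C_2r)$ with $|E_r|\geq r^k/C_2$.

Fix such $q,x_0,y_0$, and put $a=\frac{1-\e L}\e\zeta(x_0,y_0)$, so that $|a|\leq\eta a_0$. Replacing the convex function $\frac{1-\e L}{2\e}|\zeta|^2$ by its tangent at $\zeta(x_0,y_0)$ lowers $\Gamma$ and keeps its value at $(x_0,y_0)$. Hence $(x_0,y_0)$ is a local maximum point of
$$
\big[w-(\eta\theta-\la a,\xi\ra)\big](x)-\frac{d^2(x,y)}{2\e}-\big[(\eta\theta+\la a,\xi\ra)+\eta h_q+\p\big](y).
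$$
Note that $d^2(x_0,y_0)/\e=O(r)$. Apply Step 2, and then parts (a), (b) and again (a) of Lemma 2.4. We obtain a limit subsolution near $y_0$ which $\p$ touches from above at $y_0$. If $y_0\in X_0$, this gives
$$
F^-\big(y_0,\nabla\p(y_0),\nabla^2\p(y_0)\big)\geq c_1-K\eta(2\kappa+2)-o(1), \eqno(3.7)
$$
uniformly in $y_0\in E_r$.

Finally, let $D\subset X_0$ be a measurable set of density one at $z$ along which $\Lambda$ and the $\nabla^2f_j$ are continuous at $z$. As a polynomial in the $f_j$, $\p$ tends to $\Pi+\frac\eta2|\xi|^2+B\theta$, whose jet at $z$ is $(p,P+\eta I)$. So $(\nabla\p,\nabla^2\p)=(p,P+\eta I)+o(1)$ on $E_r\cap D$. By (3.4), (3.7) and the choice of $\eta$, we have $F^-(\cdot,p,P)\geq c$ on $E_r\cap D$ for small $r$. The union of these sets has positive upper density at $z$. \qed

\st{The proof of Theorem 3.2.} Part (ii) follows from Lemma 3.6, and part (iii) from Lemma 2.4(d).

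Fix $F$, $p$ and $P$. Let $G^-$ be the essentially largest measurable minorant of $F^-(\cdot,p,P)$, and $G^+$ the essentially smallest measurable majorant of $F^+(\cdot,p,P)$. They are finite by Lemma 3.6. Let $z$ be as in Lemma 3.7 and also a point of approximate continuity of $G^\pm$. Take the limit solution for the Hamiltonian $F$ and a terminal value with jet $(p,P)$ at $z$. Lemma 3.7 and its dual give
$$
G^+(z)\leq\liminf_{\tau\downarrow0}\frac{u(T-\tau,z)-\Phi(z)}\tau\leq\limsup_{\tau\downarrow0}\frac{u(T-\tau,z)-\Phi(z)}\tau\leq G^-(z).
$$
But $G^-\leq F^-\leq F^+\leq G^+$. So these four functions agree almost everywhere, and $F^\pm(\cdot,p,P)$ are measurable.

Now let $(p,P)$ be rational, and let $F=H(t,x,m,\cdot,\cdot)$ with $(t,x,m)$ in a countable dense set. Almost every $z$ is as in Lemma 3.7 and has the property that, for all these choices, $F^\pm(\cdot,p,P)$ are equal and approximately continuous at $z$. By (A1), Lemma 3.6 and the approximate continuity of $\Lambda$, this property extends to all $(t,x,m,p,P)$. This proves (i). It also gives the measurability of (3.1), because the dependence on the frozen variable $x$ is Lipschitz. At such $z$, Lemma 3.7 and its dual give (3.2). \qed

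\st{Remark 3.8.} Suppose $H$ is concave in $(p,P)$, as (1.2) is when $f$ is concave in the variable $Z$. By (ii), (iii) and Legendre duality, $\bar H$ is an infimum of affine operators $\mbox{tr}(aP)+\la b,p\ra+\mbox{const}$, with $a\geq0$, $\mbox{tr}\,a\leq K$ and $|b|\leq K\Lambda(z)$. So (1.3) is again of Bellman type. The drifts may be nonzero even if the original problem has none.

\section{The viscosity solution to the effective H-J-B equation}

Since $\bar H$ is only measurable and $X$ has no smooth structure, we test with semiconcave functions and take essential limits.

\st{Definition 4.1.} A function $v\in C([0,T]\times X)$ is a viscosity subsolution of (1.3) if $v(T,\cdot)\leq\Phi$ and the following holds. Whenever $v(t,x)-\psi(t)-\p(x)$ has a local maximum at $(t_0,x_0)\in(0,T)\times X$, with $\psi\in C^1$ and $\p$ semiconcave near $x_0$,
$$
\psi'(t_0)+\mathop{\rm ess\,lim\,sup}_{x\to x_0}\bar H\big(t_0,x,v(t_0,x_0),\nabla\p(x),\nabla^2\p(x)\big)\geq0.
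$$
Supersolutions are defined dually, with $-\p$ semiconcave, local minima, the essential lower limit and reversed inequalities. A viscosity solution is both.

\medskip
The point $x_0$ may be singular or lie on $\partial X$. No separate condition is imposed there.

\st{Theorem 4.2.} Under (A1) and (A2), the limit solution $u$ is a viscosity solution to (1.3).

\st{Proof:} By Theorem 3.2(i) and duality, it is enough to treat subsolutions. Let $\psi,\p,t_0,x_0$ be as in the definition, and add $(t-t_0)^2$ to $\psi$. Put $F=H(t_0,x_0,u(t_0,x_0),\cdot,\cdot)$ and fix $\d>0$. For a short interval $J$ about $t_0$ set
$$w=\max_{t\in J}\big(u(t,\cdot)-\psi(t)\big)-\d h_{x_0}.$$
By Lemma 2.4(e) and (a), $w$ has level $-\psi'(t_0)-3K\d$ near every point of a small closed ball $\bar B$ about $x_0$. On this ball $w-\p$ has a strict maximum at $x_0$.

Let $w^\e(y)=\max_{x\in\bar B}\{w(x)-d^2(x,y)/2\e\}$. As $\e\to0$ we have $w^\e\to w$ uniformly on $\bar B$, and $d^2(x,y)/\e\to0$ uniformly at the maximum points. So the semiconcave function $\p-w^\e$ has a local minimum at some $y_\e\to x_0$. By (J), $w^\e-\d(h_{y_\e}+h_q)-\p$ has a local maximum at a point $y\in X_0$ where $\p$ is twice differentiable. We can take $q$ and $y$ arbitrarily close to $y_\e$, and $y$ outside any prescribed null set. Lemma 2.4(b) and (a) give
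$$F^-\big(y,\nabla\p(y),\nabla^2\p(y)\big)\geq-\psi'(t_0)-7K\d-o(1).$$
By Lemma 3.6, the left side differs from $\bar H(t_0,y,u(t_0,x_0),\nabla\p(y),\nabla^2\p(y))$ by at most $Kd(y,x_0)$. Let $\e\to0$ and then $\d\to0$. \qed

We turn to uniqueness. We do not need a continuity condition on $\bar H$, because the limit solution itself supplies the test functions.

\st{Theorem 4.3.} Under (A1) and (A2), every viscosity subsolution of (1.3) is at most $u$, and every supersolution is at least $u$. In particular $u$ is the unique viscosity solution to (1.3).

\st{Proof:} By duality, consider only a subsolution $v$. Fix $\b>0$. Let $B$ be the least number such that $v-u\leq b(t):=Be^{2K(T-t)}+\b/t$ on $(0,T]\times X$. It suffices to show $B\leq K\b$. Assume $B>0$, so that equality occurs only for $t\in(0,T)$.

Let $(\hat t,\hat x,\hat s,\hat y)$ maximize
$$v(t,x)-u(s,y)-\frac{(t-s)^2+d^2(x,y)}{2\e}-b(t).$$
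Along a sequence $\e\to0$ the quadratic penalty tends to zero, and both $(\hat t,\hat x)$ and $(\hat s,\hat y)$ tend to a point $(t_0,x_0)$ of equality. Put $\a=(\hat t-\hat s)/\e$ and
\begin{align*}
\psi(t)&=b(t)+\a(t-\hat t)+2(t-\hat t)^2/\e,\\
w(y)&=\min_s\big\{u(s,y)-\a(s-\hat s)+2(s-\hat s)^2/\e\big\}+\e h_{\hat y}(y),\\
\p(x)&=\min_y\big\{w(y)+d^2(x,y)/2\e\big\}.
\end{align*}
Then $\p$ is semiconcave and $v-\psi-\p$ has a maximum at $(\hat t,\hat x)$. For $x=\hat x$ the two minima are attained only at $(\hat s,\hat y)$.

Let $F=H(\hat s,\hat y,u(\hat s,\hat y),\cdot,\cdot)$. By the duals of Lemma 2.4(e) and (a), $w$ is a limit supersolution of level $-\a+3K\e$ near $\hat y$. As $x\to\hat x$, the points $y$ attaining $\p(x)$ tend to $\hat y$. So the dual of Lemma 2.4(b) gives
$$\mathop{\rm ess\,lim\,sup}_{x\to\hat x}F^+\big(x,\nabla\p(x),\nabla^2\p(x)\big)\leq-\a+3K\e+Kd^2(\hat x,\hat y)/\e.$$
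Definition 4.1 and Lemma 3.6 now yield
$$0\leq b'(\hat t)+K\Big(3\e+\frac{d^2(\hat x,\hat y)}\e+|\hat t-\hat s|+d(\hat x,\hat y)+|v(\hat t,\hat x)-u(\hat s,\hat y)|\Big).$$
In the limit, $0\leq b'(t_0)+Kb(t_0)\leq-KB+K^2\b/4$. Hence $B\leq K\b$. \qed

Petrunin [17, Section 9] asked whether $\lambda$-concave functions lift to a noncollapsing sequence; see Lebedeva [14] for recent results. Under collapse there is an obstruction, and the effective Hamiltonian describes it exactly.

\st{Corollary 4.4.} Let $F(p,P)=\lambda_{\max}(P)$ and let $g$ be semiconcave on $X$. Along our subsequence, there are numbers $\lambda_i\to\lambda$ and $\lambda_i$-concave functions $g_i\to g$ on $M_i$ if and only if $\bar F(z,\nabla g(z),\nabla^2g(z))\leq\lambda$ almost everywhere.

\st{Proof:} On a manifold, a continuous function is $\lambda$-concave exactly when it is a viscosity supersolution of $F\leq\lambda$; this standard fact follows from inf-convolution and Lemma 3.4. So necessity follows from the definition of $F^+$.

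Conversely, let $\p$ touch $g$ from below at $x_0$, with $-\p$ semiconcave. By (J), $g+\d(h_{x_0}+h_q)-\p$ has a local minimum at a nearby point $y$, outside any prescribed null set. There we may assume that the jet of $g$ is a subjet of a limit supersolution of level $\lambda+\d$. Adding $\d(h_{x_0}+h_q)$ to this supersolution shows that $\bar F(y,\nabla\p,\nabla^2\p)\leq\lambda+5K\d$. Hence $g+\lambda(T-t)$ is a viscosity supersolution. By Theorem 4.3 it lies above the limit solution for $F$ with $\Phi|_X=g$.

Fix small $\d,\tau>0$ and a smooth nondecreasing function $\omega$ which vanishes on $[0,\tau/2]$ and has $\omega(\tau)=1$. Put
$$g_i=\min_{0\leq s\leq\tau}\big\{u_i(T-s,\cdot)-(\lambda+\d)s+\omega(s)\big\}.$$
For large $i$, the value at $s=\tau/2$ is less than the values at both ends. So the minimum is interior, and $g_i$ is a supersolution of $F\leq\lambda+\d$. The limit of the $g_i$ tends uniformly to $g$ as $\tau\to0$. A diagonal argument finishes the proof. \qed

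\section{Examples}

Suppose that smooth functions $g_i$ converge near $z$ to a function with jet $(p,P)$ at $z$, and that $|F(\nabla g_i,\nabla^2g_i)-c|\leq\d$ there for large $i$. Then $c-\d\leq F^-\leq F^+\leq c+\d$ at $(z,p,P)$. This computes $\bar F$ in the following examples.

\st{Example 5.1 (the limit measure is not enough).} The lens spaces $S^3/\mathbb{Z}_i$ collapse along the Hopf fibres to the sphere $X$ of radius $\frac12$. Let $J$ be the rotation by $\pi/2$ in $T_z$. Pulling back smooth functions from $X$ gives
$$
\bar F(z,p,P)=F\left(\begin{pmatrix}p\\0\end{pmatrix},\begin{pmatrix}P&Jp\\(Jp)^*&0\end{pmatrix}\right).
$$
The products of $X$ with shrinking circles have the same limit space and the same limit measure, but the entries $Jp$ are absent. Take $F=\frac12\lambda_{\min}(P)$, which is (1.2) when the controller only chooses the direction of a one-dimensional noise. Then $\bar F(z,p,0)=-\frac12|p|$ for the lens spaces and $\bar F(z,p,0)=0$ for the products. By (3.2) the limit value functions differ for suitable $\Phi$. Interlacing the two sequences shows that a subsequence is needed even under measured convergence.

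\st{Example 5.2 (discontinuous coefficients).} Let $\phi$ be a $\frac12$-concave, $\frac12$-Lipschitz function on a circle with a dense set of corners, and let $\phi_i$ be its mollifications. The tori $dx^2+i^{-2}e^{2\phi_i(x)}dy^2$ have curvature $-\phi_i''-(\phi_i')^2\geq-1$. At almost every $z$,
$$\bar F(z,p,P)=F\big((p,0),\mbox{diag}(P,\phi'(z)p)\big).$$
So $\bar F$ can have a dense set of jumps even when $X$ is smooth.

\st{Example 5.3 (there is no limit Hessian).} In the two examples above, $\bar F$ is the value of $F$ at a jet that does not depend on $F$. If this were always so, the map $F\mapsto\bar F$ would be additive. It is not. On $S^1\times S^2$, with $\vartheta$ the polar angle on $S^2$, take the metrics
$$dx^2+i^{-2}e^{2\phi}g_{S^2},\qquad\phi=a(3\gamma-1)\sin x,\qquad\gamma=\cos^2\vartheta,$$
where $a>0$ is small. In the curvature operator, the entry of the fibre plane is at least $i^2/2$. The entries coupling it to the planes containing $\partial_x$ are $O(ai)$, and the others are $O(a)$. So the sectional curvature is at least $-1$ for all $i$.

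Up to $O(|x|+1/i)$, the Hessian of $g_i=x+i^{-2}ab\cos2\vartheta$ has the eigenvalues
$$0,\qquad a\big(3\gamma-1-4b(2\gamma-1)\big),\qquad a\big(3\gamma-1-4b\gamma\big).$$
For $b=\frac38$ the largest of these is identically $a/2$. For $b=\frac34$ the smallest is identically $-a$. For $b=\frac12$ the largest and the smallest add up to $0$. Hence at $(z,1,0)$, up to $O(|z|)$,
$$\overline{\lambda_{\max}}=\frac a2,\qquad\overline{\lambda_{\min}}=-a,\qquad\overline{\lambda_{\max}+\lambda_{\min}}=0.$$
Additivity fails almost everywhere on an interval about $z=0$. Each of the three equations selects its own corrector on the collapsing fibre.

\end{document}
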